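# Learning from Distant Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer, Kearns, and Wortman learn a model for each of many data sources by pooling the sources that a disparity matrix declares to be nearby. We ask how many labels can be saved when every entry of the matrix is known to be correct to within $\pm\tau$. We study noise-free binary classification in which the sources belong to the hypothesis class and share an input distribution. Each example comes from a uniformly random source, and the goal is a fixed small error averaged over sources.

For a class with packing number $M$, the pooling bound needs $\Omega(M)$ labels in the worst case. We prove that for every class and distribution, every learner needs $\Omega(M^{\tau^2/80})$ labels. We also construct classes for which $\operatorname{polylog}(M)\,M^{O(\tau^2)}$ labels suffice for all $\tau\le 1/40$. Both results rest on a combinatorial dimension that characterizes the label complexity, up to constant changes of scale and polynomial factors. For linear separators through the origin under the uniform distribution on the $d$-dimensional ball, polynomially many labels suffice if and only if $\tau=O(1/\sqrt d)$. With exact disparities the right number is $\Theta(d^2)$, while minimizing empirical error on pools chosen from the matrix takes exponentially many.

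**Keywords:** lower bounds, multi-task learning, label complexity

## 1. Introduction

We study the limits of learning from multiple sources whose pairwise disagreement rates are approximately known. Imagine a music service that wants a classifier for each of its listeners. Old logs, on tracks for which no features were stored, tell it roughly how often any two listeners disagree. Ratings of tracks with features are scarce, and many listeners have supplied none. The service could lend each listener the ratings of similar listeners. But if tastes vary in many directions, a very large population is needed before anyone has a close neighbor. Alternatively, it could locate each listener from the distances to *dissimilar* listeners, as a surveyor locates a point from faraway landmarks. How well this works should depend on how precisely the distances are known.

Crammer et al. (2008) developed the theory of the first approach. Their learner receives a *disparity matrix* $D$ of upper bounds on the disagreement rates. For each target it minimizes empirical error on a pool of nearby sources. However, their procedure for estimating $D$ gives a two-sided guarantee, and their learner uses only one side. We determine how much can be gained from both sides. We treat noise-free classification with all sources in the hypothesis class and a common input distribution. We count the total number of labels, drawn from uniformly random sources, that guarantees small average error however many sources there are.

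Our main result is that precision $\tau$ can reduce this number from $M$ to $M^{\Theta(\tau^2)}$, and never further. Here $M$ is the packing number of the class at the scale of the desired error, which we hold fixed. The lower bound applies to every class and distribution. It follows from a geometric fact: any $M$ classifiers include $\Omega(M^{\tau^2/80})$ whose pairwise disparities all lie within $\tau$ of one number. A random class matches the exponent up to a constant factor, simultaneously for all $\tau\le1/40$. For linear separators through the origin under the uniform distribution, the setting of the simulations of Crammer et al., we find the precision at which the label complexity becomes polynomial. We also show that a better choice of pools cannot reproduce this gain.

Much later work has supported pooling. Ben-David et al. (2010) analyze weighted combinations of sources. Hanneke and Kpotufe (2022) show that aggregation guided by a ranking of the sources is nearly minimax when the tasks share an optimal classifier. They and Hanneke and Xu (2026) also prove limits on adapting without such information. Closest to our question, Chakraborty and Maity (2026) prove that pooling the best subset is minimax optimal, up to constants, for parameter estimation given upper bounds on the distances to one target. None of these models supplies two-sided estimates of all pairwise distances. Known task similarities are used in kernel methods (Evgeniou et al., 2005). For Gaussian processes with known task correlations, Ashton and Sollich (2012) find through approximate learning curves that some learning occurs while most tasks still have no examples. We know of no earlier result relating the precision of the matrix to the label complexity of a general class.

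Section 2 defines the model, and Section 3 characterizes its label complexity. Section 4 proves the lower bound, and Section 5 constructs the matching example. Section 6 treats linear separators. Section 7 discusses the consequences for estimating the matrix.

## 2. Learning Models

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{-1,1\}$ with VC dimension $d\ge1$, satisfying the usual measurability conditions. Let $P$ be a distribution on $\mathcal X$. The disparity of two classifiers is
$$e(f,g)=\Pr_{x\sim P}[f(x)\ne g(x)].$$
The *packing number* $M(\varepsilon)$ is the largest size of a subset of $\mathcal H$ with pairwise disparities at least $\varepsilon$. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

There are $K$ unknown sources $f_1,\dots,f_K\in\mathcal H$. A symmetric matrix $D$ with zero diagonal is *$\tau$-accurate* if
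$$|D(i,j)-e(f_i,f_j)|\le\tau\qquad\text{for all }i,j.$$
The learner receives such a matrix and $N$ independent examples $(i,x,f_i(x))$. In each example, $i$ is uniform on $\{1,\dots,K\}$ and $x\sim P$ is independent of $i$. The learner may be randomized. It outputs classifiers $h=(h_1,\dots,h_K)$, not necessarily in $\mathcal H$, and incurs the error
$$\operatorname{err}(h)=\frac1K\sum_{i=1}^K e(f_i,h_i).$$

**Definition 1** *The **label complexity** $N^*(\varepsilon,\tau)$ is the least $N$ for which some learner, knowing $\mathcal H$ and $P$, has $\mathrm E[\operatorname{err}(h)]\le\varepsilon$ for every $K$, all sources in $\mathcal H$, and every $\tau$-accurate $D$.*

This quantity is nondecreasing in $\tau$. Giving the learner $P$ only strengthens our lower bounds. In the general upper bound, unlabeled data can replace knowledge of $P$.

Our baseline is Theorem 6 of Crammer et al. (2008). Its bound for a target is at least twice the average disparity between that target and the sources of the pooled examples. Take the sources to be $M(4\varepsilon)$ classifiers with pairwise disparities at least $4\varepsilon$. If $N\le M(4\varepsilon)/2$, at least half of them have no examples, and for each of these the bound is at least $8\varepsilon$. The pooling bound therefore needs more than $M(4\varepsilon)/2$ labels to certify average error $\varepsilon$, even when $D$ is exact.

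## 3. General Theory for Two-Sided Disparities

The matrix fails to locate a source when that source could be exchanged for a quite different classifier without contradicting any entry. The next definition counts how many such exchanges can be made independently.

**Definition 2** *Pairs $(g_i^0,g_i^1)\in\mathcal H^2$, $i=1,\dots,k$, form an **$(\varepsilon,\tau)$-twin family** if $e(g_i^0,g_i^1)\ge\varepsilon$ for all $i$, and there is a symmetric matrix $D$ such that*
$$|e(g_i^a,g_j^b)-D(i,j)|\le\tau\qquad\text{for all }i\ne j\text{ and }a,b\in\{0,1\}.$$
*The **twin dimension** $T(\varepsilon,\tau)$ is the supremum of the sizes of such families.*

**Theorem 3** *For every $\mathcal H$ and $P$, and all $\varepsilon,\tau\in(0,1]$,*
$$\frac12\,T(4\varepsilon,\tau)\ \le\ N^*(\varepsilon,\tau)\ \le\ C\bigl(1+T(\varepsilon/9,4\tau)\bigr)\frac{d^2}{\varepsilon^2}\ln^2\frac2{\varepsilon\tau}.$$
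*The upper bound is also attained without knowledge of $P$, given $T(\varepsilon/9,4\tau)$ and $C(d+\ln(2/\varepsilon))/\min(\varepsilon,\tau)^2$ unlabeled points.*

The theorem says that twins are essentially the only obstacle to learning. The twin dimension can be exponential in $d$, and it enters both bounds linearly. Neither bound involves $K$. For the $2^d$ parities under the uniform distribution, all pairwise disparities equal $1/2$. Any pairing is then a twin family, so even an exact matrix leaves the label complexity exponential.

The learner for the upper bound guesses the classifiers of a few random landmark sources. It completes each guess to a configuration consistent with $D$, and uses the labels to choose among the completions. Enumerating the values of a random sample is the exhaustive sampling idea of Arora et al. (1999), and random landmarks are used for triangulation by Kleinberg et al. (2009). The main step here is to show that a poor completion of the correct guess contains a large twin family.

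**Proof:** *Lower bound.* Take a $(4\varepsilon,\tau)$-twin family of size $K$, and set $f_i=g_i^{a_i}$ for independent fair bits $a_i$. One matrix is $\tau$-accurate for all choices of the bits. If $N<K/2$, more than half of the sources receive no example. Condition on the source indices of the examples. For a source $i$ with no example, $h_i$ is independent of $a_i$, so its expected error is at least $e(g_i^0,g_i^1)/2\ge2\varepsilon$. The expected average error therefore exceeds $\varepsilon$.

*Discretization.* For the upper bound, assume that the twin dimension is finite and put
$$\eta=\frac\varepsilon9,\quad \gamma=\frac{\min(\varepsilon,\tau)}{18},\quad \sigma=\tau+3\gamma,\quad T_0=1+T(\eta,4\tau),\quad p=\frac{\eta}{3T_0}.$$
If $P$ is known, let $\hat e=e$. Otherwise let $\hat e$ be disparity on the unlabeled sample. The disagreement sets of pairs in $\mathcal H$ have VC dimension $O(d)$. Hence, with probability at least $1-\eta$, we have $|\hat e-e|\le\gamma$ on all of $\mathcal H^2$ (Talagrand, 1994). Condition on this event.

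Let $\mathcal C$ be a maximal subset of $\mathcal H$ with pairwise $\hat e$-distances at least $\gamma$. The packing bound of Haussler (1995) gives $|\mathcal C|\le(C/\gamma)^d$. Define
$$\mathcal V=\{g\in\mathcal C^K:\ |\hat e(g_i,g_j)-D(i,j)|\le\sigma\text{ for all }i,j\}.$$
For the analysis, fix $\bar f_i\in\mathcal C$ with $\hat e(f_i,\bar f_i)\le\gamma$. Then $\bar f\in\mathcal V$ and $e(f_i,\bar f_i)\le2\gamma\le\eta$.

*The learner.* Draw $s=\lceil 2p^{-1}\ln(|\mathcal C|/\eta)\rceil$ independent uniform indices, called landmarks. Group the members of $\mathcal V$ by their classifiers at the landmarks, and keep one candidate from each group. There are at most $|\mathcal C|^s$ candidates. Output one that mislabels the fewest examples.

*A good candidate exists.* Let $g$ be the candidate that agrees with $\bar f$ at the landmarks, and let
$$B=\{i:e(g_i,\bar f_i)\ge\eta\}.$$
We claim that $|B|\le\eta K$ with probability at least $1-\eta$.

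If $K<1/p$, the expected fraction of indices that are not landmarks is at most $\exp(-ps)\le\eta^2$. Since $B$ contains no landmark, Markov's inequality proves the claim.

Now suppose $K\ge1/p$. For $u,v\in\mathcal C$, let
$$W(u,v)=\{j:\ |\hat e(u,\bar f_j)-\hat e(v,\bar f_j)|>2\sigma\}.$$
These sets do not depend on the landmarks. Except with probability $|\mathcal C|^2\exp(-ps)\le\eta$, each of them with more than $pK$ elements contains a landmark. Assume that this holds. For a landmark $j$, both $\hat e(g_i,\bar f_j)=\hat e(g_i,g_j)$ and $\hat e(\bar f_i,\bar f_j)$ are within $\sigma$ of $D(i,j)$. So $W(g_i,\bar f_i)$ contains no landmark, and has at most $pK$ elements.

Join distinct $i,j\in B$ when $j\in W(g_i,\bar f_i)$ or $i\in W(g_j,\bar f_j)$. This graph has average degree at most $2pK$. By Turán's theorem, it has an independent set $I$ with
$$|I|\ge\frac{|B|}{2pK+1}\ge\frac{|B|}{3pK}.$$
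For distinct $i,j\in I$, all four $\hat e$-distances between $\{g_i,\bar f_i\}$ and $\{g_j,\bar f_j\}$ are within $3\sigma$ of $D(i,j)$. The true disparities are therefore within $3\sigma+\gamma\le4\tau$ of it. Thus the pairs $(g_i,\bar f_i)$, $i\in I$, form an $(\eta,4\tau)$-twin family, and $|B|\le3pKT_0=\eta K$. This proves the claim. When $|B|\le\eta K$, the triangle inequality gives $\operatorname{err}(g)\le3\eta$.

*Selection.* A candidate $h$ mislabels each example independently with probability $\operatorname{err}(h)$. By the multiplicative Chernoff bounds, $g$ has empirical error above $4\eta$ with probability at most $\exp(-\eta N/9)$. A candidate with error above $6\eta$ has empirical error at most $4\eta$ with probability at most $\exp(-\eta N/3)$. With
$$N=\bigl\lceil 9\eta^{-1}\bigl(s\ln|\mathcal C|+\ln(2/\eta)\bigr)\bigr\rceil,$$
the output therefore has error at most $6\eta$, except with probability $\eta$. Including all three failure events, its expected error is at most $9\eta=\varepsilon$. Substituting the bounds on $s$ and $|\mathcal C|$ finishes the proof. ∎

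## 4. A Lower Bound for Every Class

Any nearly equidistant set of well-separated classifiers can be paired into twins. We show that every large set of classifiers has a nearly equidistant subset of polynomial size.

This does not follow from the triangle inequality. If distances $1/2$ and $1$ are assigned at random to the pairs of $M$ points, the largest nearly equidistant subset has size $O(\log M)$. Bartal et al. (2005) study such questions for general metrics. The structure we use is that disparities are squared distances in a Hilbert space. The polynomial Ramsey bounds for stable graphs (Malliaris and Shelah, 2014) are similar in spirit, but we need the correct dependence of the exponent on $\tau$.

We first reweight an arbitrary set of vectors so that it is concentrated in every direction, while no single vector receives much weight.

**Lemma 4** *Let $w_1,\dots,w_M$ lie in the unit ball of a real Hilbert space, with $M\ge2$. There is a distribution $\mu$ on $\{1,\dots,M\}$ with $\max_i\mu(i)\le M^{-1/2}$ such that, for all $\|u\|\le1$ and $a>0$,*
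$$\Pr_{i\sim\mu}\bigl[\,|\langle u,\,w_i-\mathrm E_\mu w\rangle|>a\,\bigr]\le2M^{-a^2/2}.$$

**Proof:** We may work in the span of the $w_i$. Put $\beta=\frac12\ln M$ and
$$\Phi(z)=\sum_{i=1}^M\exp\bigl(2\beta\langle z,w_i\rangle-\beta\|z\|^2\bigr).$$
This function tends to zero at infinity, so it has a maximizer $z$. Let $\mu(i)$ be the $i$th summand at $z$ divided by $\Phi(z)$. Each exponent equals $\beta\|w_i\|^2-\beta\|z-w_i\|^2\le\beta$, and $\Phi(z)\ge\Phi(0)=M$. Hence $\mu(i)\le M^{-1/2}$.

The gradient of $\Phi$ vanishes at $z$, which gives $z=\mathrm E_\mu w$. For every $v$, maximality gives
$$1\ge\frac{\Phi(z+v)}{\Phi(z)}=\exp(-\beta\|v\|^2)\;\mathrm E_{i\sim\mu}\exp\bigl(2\beta\langle v,w_i-z\rangle\bigr).$$
Take $v=\pm au$. Markov's inequality bounds each tail by $\exp(\beta a^2-2\beta a^2)=M^{-a^2/2}$. ∎

We use the following form of the theorem of Motzkin and Straus (1965).

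**Lemma 5 (Motzkin–Straus)** *Let $i,j$ be independent draws from a distribution on the vertices of a finite graph. If they are equal or adjacent with probability at most $q$, then the graph has an independent set of size at least $1/q$.*

**Lemma 6** *Let $f_1,\dots,f_M$ have pairwise disparities at most $\Delta$, where $M\ge2$, and let $0<\tau\le\Delta$. At least $\frac15M^{\tau^2/(80\Delta^2)}$ of these classifiers have all their pairwise disparities within $\tau$ of a common value.*

**Proof:** Put $t=\tau/\Delta$ and $v_i=(f_i-f_1)/(2\sqrt\Delta)\in L_2(P)$. Then $\|v_i\|\le1$, and
$$L(i,j):=\frac{e(f_i,f_j)}\Delta=\|v_i\|^2+\|v_j\|^2-2\langle v_i,v_j\rangle.$$
Apply Lemma 4 to $w_i=(v_i,\|v_i\|^2)/\sqrt2$, and draw $i,j$ independently from the resulting distribution $\mu$.

For fixed $j$, the quantity $L(i,j)$ is an affine function of $w_i$. Its gradient $\sqrt2(-2v_j,1)$ has norm at most $\sqrt{10}$. Likewise, $\mathrm E_iL(i,j)$ is an affine function of $w_j$ whose gradient has norm at most $\sqrt{10}$. Two applications of the tail bound, with $a=t/(2\sqrt{10})$, give
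$$\Pr\bigl[\,|L(i,j)-\mathrm EL|>t\,\bigr]\le4M^{-t^2/80}.$$
Also $\Pr[i=j]\le M^{-1/2}\le M^{-t^2/80}$. Now apply Lemma 5 to the graph that joins distinct $i,j$ when $|L(i,j)-\mathrm EL|>t$. ∎

**Theorem 7** *Suppose that $\mathcal H$ contains $M\ge2$ classifiers with pairwise disparities in $[4\varepsilon,\Delta]$, where $\varepsilon>0$ and $\Delta\le1$. Then, for $0<\tau\le\Delta$,*
$$N^*(\varepsilon,\tau)\ge\frac1{40}M^{\tau^2/(80\Delta^2)}.$$
*In particular, for every $\mathcal H$ and $P$ with $M(4\varepsilon)\ge2$, and every $\tau\in(0,1]$,*
$$N^*(\varepsilon,\tau)\ge\frac1{40}M(4\varepsilon)^{\tau^2/80}.$$

**Proof:** Write $R=M^{\tau^2/(80\Delta^2)}$. Pairing the classifiers supplied by Lemma 6 gives a $(4\varepsilon,\tau)$-twin family of size at least $\lfloor R/10\rfloor$. Any single pair of the $M$ classifiers is also a twin family. Hence
$$T(4\varepsilon,\tau)\ge\max(1,\lfloor R/10\rfloor)\ge R/20,$$
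and Theorem 3 applies. ∎

## 5. A Class Attaining the Exponent

Theorem 7 leaves room for a very large improvement over pooling. We now show that a random class realizes it.

### 5.1 Inner Products Between Dense Sets

We need to know that inner products between two large subsets of the cube cannot almost all be small. Chakrabarti and Regev (2012) proved a statement of this kind for $\rho=O(1/\sqrt m)$. We need all $\rho\le1$. The proof, given in Appendix A, borrows their idea of comparing positively and negatively correlated pairs.

**Lemma 8** *Let $\alpha=1/5000$, and let $A,B\subseteq\{-1,1\}^m$ each have density at least $\exp(-\alpha m)$. For independent uniform $x\in A$ and $y\in B$, and any $0<\rho\le1$,*
$$\Pr\bigl[\,|x\cdot y|>\rho m/4\,\bigr]\ge(\rho/4)^2\exp(-\rho^2m).$$

### 5.2 The Construction

**Theorem 9** *For every sufficiently large $M$, there are a distribution $P$ and a class of $M$ classifiers with pairwise disparities at least $1/4$ such that, for all $0<\varepsilon\le1$ and $0\le\tau\le1/40$,*
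$$N^*(\varepsilon,\tau)\le C\varepsilon^{-3}(\ln M)^5M^{C\tau^2}.$$

For fixed $\varepsilon\le1/16$, this class has $M(4\varepsilon)=M$, so the pooling bound needs more than $M/2$ labels. For fixed $0<\tau\le1/40$ and growing $M$, Theorems 7 and 9 show that its true label complexity is $M^{\Theta(\tau^2)}$. It follows that the exponent in Lemma 6 is also optimal up to a constant factor.

**Proof:** Let $n=\lceil4\ln M/\alpha\rceil$ and let $P$ be uniform on $n$ points. Form $\mathcal H$ from $M$ independent uniform elements of $\{-1,1\}^n$. By Hoeffding's inequality, all pairwise disparities are at least $1/4$, except with probability at most $M^2\exp(-n/8)=o(1)$.

Put $m=2n$ and $\theta=\exp(-\alpha m)$, and fix $\tau\in(0,1/8)$. For $z=(g^0,g^1)\in\{-1,1\}^m$, write $\bar z=(g^0,-g^1)$. Call $z$ and $z'$ *compatible* if $|z\cdot\bar z'|\le2\tau m$. This relation is symmetric.

Suppose that all pairwise disparities are at least $1/4$, and let $z_i=(g_i^0,g_i^1)$, $i\le k$, be an $(\varepsilon,\tau)$-twin family for some $\varepsilon>0$. Its $2k$ classifiers are distinct, since $g_i^a=g_j^b$ with $i\ne j$ would force $e(g_i^0,g_i^1)\le2\tau<1/4$. The $z_i$ are also pairwise compatible, because
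$$|z_i\cdot\bar z_j|=2n\,|e(g_i^0,g_j^0)-e(g_i^1,g_j^1)|\le2\tau m.$$

We next bound the probability that independent uniform $z_1,\dots,z_k$ are pairwise compatible, by an exposure argument in the style of Kleitman and Winston (1982). Set
$$p=4\tau^2\exp(-64\tau^2m),\qquad k=2\lceil1+\alpha m/p\rceil.$$
Let $B_t$ be the set of points compatible with all of $z_1,\dots,z_{t-1}$. If $B_t$ has density less than $\theta$, put $A_t=B_t$. Otherwise let $A_t$ consist of the points that are incompatible with less than a $p$ fraction of $B_t$. In either case, $A_t$ is determined by $z_1,\dots,z_{t-1}$ and has density less than $\theta$. In the second case this follows from Lemma 8, applied with $\rho=8\tau$ to $A_t$ and $\{\bar z:z\in B_t\}$.

If the sequence is pairwise compatible, then $z_t\in B_t$ for every $t$. Whenever $z_t\notin A_t$, the set $B_t$ must therefore have density at least $\theta$, and $|B_{t+1}|\le(1-p)|B_t|$. This can happen at most $1+\alpha m/p\le k/2$ times. Hence $z_t\in A_t$ for at least $k/2$ indices, an event of probability at most
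$$2^k\theta^{k/2}\le(2M^{-4})^k.$$
There are at most $M^{2k}$ ordered choices of $2k$ distinct members of $\mathcal H$. The probability that any choice is pairwise compatible is thus at most $(2M^{-2})^k\le2M^{-2}$.

Take a union bound over the positive multiples of $n^{-1/2}$ below $1/8$. For large $M$, we obtain one class that has the required separation and satisfies $T(\varepsilon,\tau)<k$ at each of these values of $\tau$. Rounding $\tau$ up to such a multiple gives
$$T(\varepsilon,\tau)\le Cn^2\exp(256\tau^2n)\qquad\text{for all }\varepsilon>0\text{ and }0\le\tau\le1/10.$$
Finally, for $\tau\le1/40$, apply Theorem 3 at precision $\max(\tau,n^{-1/2})$. The result follows from $d\le\log_2M$, $n=O(\ln M)$, and $\ln^2(2\sqrt n/\varepsilon)\le Cn/\varepsilon$. ∎

## 6. Application to Linear Separators

In this section $\mathcal H$ consists of the functions $f_w(x)=\operatorname{sign}(w\cdot x)$ for unit vectors $w\in\mathbb R^d$, and $P$ is uniform on the unit ball. Then
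$$e(f_w,f_{w'})=\frac{\arccos(w\cdot w')}\pi\le\frac{\|w-w'\|}2.$$
We use two standard bounds on spherical caps. If $w$ is uniform on the unit sphere of $\mathbb R^k$, $\|u\|\le1$, and $a>0$, then $\Pr[w\cdot u\ge a]\le\exp(-ka^2/2)$ (Ball, 1997). A cap of angular radius $\phi\le\pi/2$ has measure at most $(\sin\phi)^{k-1}$.

### 6.1 Learning with Quadratically Many Labels

Exact disparities determine the weight vectors up to one orthogonal transformation, and every example helps to estimate that transformation. Classical multidimensional scaling followed by Procrustes alignment turns this observation into a learner.

**Theorem 10** *There is a learner that runs in time polynomial in $K$, $N$, and $d$ and satisfies*
$$\mathrm E[\operatorname{err}(h)]\le3(\tau^2d)^{1/4}+2(d^2/N)^{1/4}.$$
*For large $d$, we also have $N^*(1/32,0)>d^2/32$. Consequently, $N^*(\varepsilon,\tau)=\Theta(d^2)$ for fixed $\varepsilon\le1/32$ and $\tau\le\varepsilon^2/(36\sqrt d)$.*

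**Proof:** Let $W$ be the $K\times d$ matrix whose rows are the weight vectors $w_i$ of the sources. The matrix $G(i,j)=\cos(\pi D(i,j))$ satisfies $\|G-WW^\top\|_F\le\pi\tau K$. By an eigendecomposition, compute a $K\times d$ matrix $V$ minimizing $\|G-VV^\top\|_F$.

Write $A=VV^\top$ and $B=WW^\top$, and let $\|\cdot\|_*$ be the trace norm. Since $A-B$ has rank at most $2d$ and Frobenius norm at most $2\pi\tau K$,
$$\|A-B\|_*\le2\pi\tau K\sqrt{2d}.$$
The inequality of Powers and Størmer (1970) states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite $A,B$. Minimizing over orthogonal $O$ therefore gives
$$\min_O\|VO-W\|_F^2=\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_*\le\|A^{1/2}-B^{1/2}\|_F^2\le2\pi\tau K\sqrt{2d}.$$
Normalize the rows of $V$ to unit vectors $v_i$, choosing arbitrarily for a zero row. This at most doubles their distances to any unit vector. Hence some orthogonal $O_*$ has $\ell(O_*)\le36\tau\sqrt d$, where
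$$\ell(O)=\frac1K\sum_{i=1}^K\|Ov_i-w_i\|^2.$$

Give each input an independent new length so that it becomes standard Gaussian. Its label is unchanged, and now $\mathrm E[f_w(x)x]=\sqrt{2/\pi}\,w$. From the examples $(i_t,x_t,y_t)$, form
$$Z=\frac{\sqrt{\pi/2}}N\sum_{t=1}^Ny_t\,x_tv_{i_t}^\top.$$
Then $\ell(O)=2-2\langle O,\mathrm EZ\rangle$ and $\mathrm E\|Z-\mathrm EZ\|_F^2\le\pi d/(2N)$. Use a singular value decomposition to find an orthogonal $\hat O$ maximizing $\langle O,Z\rangle$, and output the separators with weight vectors $\hat Ov_i$. We have
$$\ell(\hat O)-\ell(O_*)\le2\langle O_*-\hat O,\ \mathrm EZ-Z\rangle\le4\sqrt d\,\|Z-\mathrm EZ\|_F.$$
Thus $\mathrm E\,\ell(\hat O)\le36\tau\sqrt d+6d/\sqrt N$. The upper bound follows from $\operatorname{err}(h)\le\frac12\ell(\hat O)^{1/2}$ and Jensen's inequality.

For the lower bound, let $w_1,\dots,w_K$ be a uniformly random orthonormal sequence with $K=\lfloor d/2\rfloor$. Every off-diagonal entry of the exact matrix is $1/2$. Fix an output $h$. The separators within disparity $1/8$ of $h_i$, if any exist, have weight vectors in a cap of angular radius $\pi/4$. Given its predecessors, $w_i$ is uniform on the sphere of a subspace of dimension at least $d/2$. It therefore lies in that cap with probability at most $\exp(-d/8)$.

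If $\operatorname{err}(h)\le1/16$, at least half of the $w_i$ lie in their caps. This has probability at most $2^K\exp(-dK/16)$. Once the inputs, source indices, and internal randomness are fixed, the learner has at most $2^N$ possible outputs. For $N\le d^2/32$, it follows that
$$\Pr[\operatorname{err}(h)\le1/16]\le2^{N+K}\exp(-dK/16)=o(1),$$
so the expected error exceeds $1/32$ for large $d$. ∎

### 6.2 No Choice of Pools Suffices

The gain in Theorem 10 cannot be obtained by a sharper analysis of pooling. A *pooling rule* chooses a set of sources for each target, using $D$ and the sample sizes. It then outputs a member of $\mathcal H$ that minimizes empirical error on the pooled examples, breaking ties without consulting labels outside the pool. The pool need not consist of the nearest sources.

**Theorem 11** *There is an absolute constant $\varepsilon_0>0$ such that, for large $d$ and $N\le\frac12\exp((d-1)/200)$, every pooling rule has expected error at least $\varepsilon_0$ on some instance with an exact disparity matrix.*

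**Proof:** Fix a unit vector $u_0$. Let $u_1,\dots,u_K$ be a maximal set of unit vectors orthogonal to $u_0$ with pairwise inner products at most $1/10$. By maximality, the caps $\{u:u\cdot u_i>1/10\}$ cover the sphere of $u_0^\perp$, so $K\ge\exp((d-1)/200)$. For a uniformly random orthogonal $O$, give source $i$ the weight vector
$$w_i=O(u_0+u_i)/\sqrt2,$$
and let $h_0$ have weight vector $Ou_0$. The exact matrix does not depend on $O$. Every source has disparity $1/4$ from $h_0$, and distinct sources have disparity at least $\arccos(0.55)/\pi>0.31$.

Condition on the source indices and on the randomness of the rule. At least half of the targets have no examples. Fix such a target $i$, and let $m$ be the number of examples in its pool.

By Lemma 4 of Crammer et al. (2008), there is an absolute constant $C_0$ with the following property. If $m\ge C_0d$, then with probability at least $1/2$, all empirical errors on the pool are within $0.01$ of their expectations. On this event $h_0$ has empirical error at most $0.26$, while every separator within $0.03$ of $f_i$ has empirical error above $0.27$. Hence $e(h_i,f_i)>0.03$.

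If $m<C_0d$, fix the inputs as well. The output $h_i$ then takes at most $2^{C_0d}$ values, while $w_i$ is uniform on the sphere. So
$$\Pr[e(h_i,f_i)\le\varepsilon_1]\le2^{C_0d}(\pi\varepsilon_1)^{d-1}\le1/2$$
for a sufficiently small absolute constant $\varepsilon_1\le0.03$.

In both cases the expected error for target $i$ is at least $\varepsilon_1/2$. Averaging over targets and fixing a suitable $O$ proves the theorem with $\varepsilon_0=\varepsilon_1/4$. ∎

### 6.3 The Precision Threshold

**Theorem 12** *Fix $0<\varepsilon\le1/4$, and let $\tau_d\in[0,1]$. The label complexity $N^*(\varepsilon,\tau_d)$ is bounded by a polynomial in $d$, for all large $d$, if and only if $\tau_d=O(1/\sqrt d)$.*

**Proof:** For sufficiency, we may take $\tau=b/\sqrt d$ with $b>0$ constant. Consider an $(\varepsilon/9,4\tau)$-twin family of size $k$, and let $\delta_i$ be the difference of the two weight vectors in pair $i$. Then $\|\delta_i\|\ge2\varepsilon/9$. For $i\ne j$, the four inner products between pairs $i$ and $j$ are within $4\pi\tau$ of $\cos(\pi D(i,j))$, so $|\delta_i\cdot\delta_j|\le16\pi\tau$. The normalized differences thus have squared inner products at most $a/d$, for a constant $a=a(b,\varepsilon)$.

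We use the tensor power argument for nearly orthogonal vectors (Alon, 2003). Let $r=\lceil12a\rceil$ and suppose $d\ge r$. The Gram matrix of the $r$th tensor powers of the normalized differences has trace $k$ and rank at most
$$q=\binom{d+r-1}r\le(6d/r)^r.$$
Its squared trace is at most its rank times its squared Frobenius norm, so
$$k^2\le q\bigl(k+k^2(a/d)^r\bigr)\le qk+k^2/2.$$
Hence $k\le2q=O(d^r)$, and Theorem 3 gives a polynomial bound.

For necessity, suppose $d>16$ and $r=\lfloor\tau\sqrt d\rfloor\ge1$. Choose a prime $p\in[d/4,d/2]$, so that $r<p$. To each polynomial $g$ over $\mathbb F_p$ with degree at most $r$ and $g(0)=0$, associate the unit vector
$$w_g=p^{-1/2}\bigl(\exp(2\pi\mathrm i\,g(x)/p)\bigr)_{x\in\mathbb F_p}\in\mathbb C^p\subseteq\mathbb R^d.$$
The bound of Weil (1948) says that the exponential sum of a nonconstant polynomial of degree at most $r<p$ has modulus at most $(r-1)\sqrt p$. The real inner products of distinct $w_g$ are therefore at most $r/\sqrt p\le2\tau$ in absolute value. The corresponding disparities are within $\tau$ of $1/2$, so the pairs of separators with weight vectors $(w_g,-w_g)$ form a $(1,\tau)$-twin family. Theorem 3 yields
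$$N^*(\varepsilon,\tau)\ge\tfrac12(d/4)^{\lfloor\tau\sqrt d\rfloor}.$$
This is not polynomially bounded when $\tau_d\sqrt d$ is unbounded. ∎

## 7. Remarks on Estimating the Disparity Matrix

We have treated $D$ as side information, and our label counts exclude the cost of obtaining it. With $m$ commonly labeled points for each pair, Lemma 14 of Crammer et al. (2008) certifies, with probability $1-\delta$, the precision
$$\tau=\sqrt{\frac{2\ln K+\ln(2/\delta)}{2m}}.$$
Theorem 7 limits what can be achieved from such a certificate alone. At any fixed precision, the label complexity remains a positive power of the packing number $M$. Reducing it to $\operatorname{polylog}(M)$ requires
$$\tau^2=O\!\left(\frac{\ln\ln M}{\ln M}\right),$$
and Theorem 9 shows that this precision is sufficient for some classes.

Certifying that precision takes nearly as many common labels as learning the sources directly. The large gains are therefore most relevant when disagreements can be observed without the inputs that caused them, as in our opening example. Our lower bounds allow the errors in $D$ to be arbitrary within $\pm\tau$. They do not address independent random errors, which a learner might be able to average out.

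## Appendix A. Proof of Lemma 8

We use the transportation inequality of Marton (1986) in the following form.

**Lemma 13 (Marton's Inequality)** *If $A\subseteq\{-1,1\}^m$ has density $\theta>0$, then a uniform element of $A$ can be coupled with a uniform element of the cube so that their expected Hamming distance is at most $\sqrt{(m/2)\ln(1/\theta)}$.*

Couple $x\in A$ in this way with a uniform point $s$ of the cube. Their expected Hamming distance is at most $m/100$, so $\mathrm E\|x-s\|^2\le m/25$. Couple $y\in B$ with a uniform point $s'$ in the same way. Define
$$F(s)=\mathrm E[x\mid s],\qquad G(s')=\mathrm E[y\mid s'],\qquad I(s)=s.$$
In the $L_2$ norm for vector-valued functions on the cube, $\|I\|=\sqrt m$. By Jensen's inequality, both $\|F-I\|$ and $\|G-I\|$ are at most $\sqrt m/5$.

For $\lambda\in[-1,1]$, define a law $Q_\lambda$ as follows. The coordinate pairs $(s_k,s'_k)$ are independent, with uniform marginals and $\mathrm E[s_ks'_k]=\lambda$. Given $(s,s')$, draw $x$ and $y$ independently according to the two couplings. Under $Q_0$, the points $x$ and $y$ are independent and uniform on $A$ and $B$.

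Expanding $F$ and $G$ in the Fourier basis of the cube gives
$$\mathrm E_{Q_\lambda}[x\cdot y]=\sum_{S\subseteq\{1,\dots,m\}}\lambda^{|S|}\,\hat F(S)\cdot\hat G(S).$$
Consequently,
$$\frac{\mathrm E_{Q_\rho}[x\cdot y]-\mathrm E_{Q_{-\rho}}[x\cdot y]}2=\sum_{|S|\text{ odd}}\rho^{|S|}\,\hat F(S)\cdot\hat G(S)=:b(F,G).$$
The bilinear form $b$ has norm at most $\rho$, and $b(I,I)=\rho m$. Therefore
$$b(F,G)\ge\rho m\left(1-\frac15-\frac15-\frac1{25}\right)\ge\frac{\rho m}2.$$
For one of $\lambda=\pm\rho$, we thus have $\mathrm E_{Q_\lambda}|x\cdot y|\ge\rho m/2$. Let $\mathcal E$ be the event $|x\cdot y|>\rho m/4$. Since $|x\cdot y|\le m$ always, $Q_\lambda(\mathcal E)\ge\rho/4$.

The density of $Q_\lambda$ with respect to $Q_0$ is $\prod_k(1+\lambda s_ks'_k)$, whose second moment under $Q_0$ is $(1+\rho^2)^m$. By the Cauchy–Schwarz inequality,
$$(\rho/4)^2\le Q_\lambda(\mathcal E)^2\le(1+\rho^2)^m\,Q_0(\mathcal E)\le\exp(\rho^2m)\,Q_0(\mathcal E).$$
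This proves the lemma. ∎
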